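# THE NUMBER OF LOCAL INFIMUM VALUES OF A POLYNOMIAL MINIMISATION PROBLEM

Claude

*Autonomous unpublished manuscript*

Aussel and Chou proved that, for a weakly convex objective and under an error bound condition, the limit values along feasible stationary sequences lie in the closure of the set of local infimum values. We determine how large this set can be for polynomial data. With $n$ variables, degree at most $d\ge2$ and at most $n$ inequality constraints, it has at most $d^{O(n^2)}$ connected components. The order $n^2$ of the exponent is optimal: there are problems with affine objective, satisfying their condition, whose feasible stationary sequences have finitely many, but $d^{\Omega(n^2)}$, limit values. Without constraints, a sum of squares of degree six can have a finite set of $2^{\Omega(n^2)}$ local infimum values, far beyond the Bézout bound. In degree four the same lower bound holds for the number of components, and deciding well behaviour in the sense of Aussel and Chou is $\Pi_3^p$-hard.

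## 1. INTRODUCTION

We are concerned with the problem

$$m=\inf_{x\in C}f(x),$$

where $f$ is a polynomial on $\mathbb R^n$, the nonempty closed set $C$ is defined by polynomial constraints, and $m$ is finite. When $C$ is unbounded, a stationary sequence may go to infinity while its values converge to a number other than $m$. How many such numbers can there be?

For convex functions, Auslender and Crouzeix [3] and Auslender, Cominetti and Crouzeix [2] characterised the case in which $m$ is the only one. Convex constraint sets were studied by Chou, Ng and Pang [7]. For nonconvex problems, Aussel and Chou [4] replaced $m$ by a set $\Lambda$ of *local infimum values*, which need not be attained. Their Theorem 4.4(ii) states that if $f$ is weakly convex and $(f,C)$ belongs to a class $\mathcal F_c$, defined by an error bound, then every limit value along a feasible stationary sequence lies in $\overline\Lambda$.

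For data of degree $d$ one might hope to sharpen this conclusion to a list of $d^{O(n)}$ values or intervals. Indeed, in the unconstrained case the generalised critical values, which are the limits of $f(x_j)$ when $(1+\|x_j\|)\nabla f(x_j)\to0$, form a finite set (Kurdyka, Orro and Simon [13]) with $d^{O(n)}$ elements (Jelonek and Kurdyka [12]).

The closest earlier work is that of Hà and Hoàng [11] on the levels at which a polynomial has a global Hölderian error bound. Their "sequences of the first type" produce local infimum values. They bound the number of connected components of this set of levels by $(d-1)^{n-1}+1$, assuming that stationary sequences have only finitely many limit values. This assumption can fail [11, Remark 3.1], and in general they show that the set is semialgebraic. We know of no earlier lower bound beyond the order $d^{O(n)}$, either for this set or for $\Lambda$.

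We show that the correct order for $\Lambda$ is $d^{\Theta(n^2)}$. Section 2 contains the upper bound and an encoding used throughout. In Section 3 we prove the main result (Theorem 3.1): the lower bound holds for a finite $\Lambda$, under all the hypotheses of [4, Theorem 4.4(ii)], and every element of $\Lambda$ is reached by a feasible stationary sequence. An affine objective and quadratic constraints suffice. Section 4 treats unconstrained problems of degree at least four (Theorem 4.1), and shows that the bound of [11] fails without its finiteness assumption. Finally, Section 5 shows that recognising well behaviour, or membership of $\mathcal F_c$, is hard for the third level of the polynomial hierarchy (Theorem 5.1).

Two ideas are borrowed. The use of a universal quantifier to apply one formula many times is that of Davenport and Heintz [8]. The testing of a universal statement by local minimality at the vertex of a cone goes back to Murty and Kabadi [14]; see Ahmadi and Zhang [1] for related NP-hardness results. We combine them with the fact that, far from the origin, a step of bounded length hardly changes the direction of a point. This direction then acts as an existentially quantified variable.

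## 2. LOCAL INFIMUM VALUES AND QUANTIFIERS

All norms are Euclidean. We write $B_\delta(x)$ and $B_\delta(U)$ for open $\delta$-neighbourhoods, $\mathbb S_k$ for the unit sphere of $\mathbb R^k$, $e_i$ for the coordinate vectors, and $L(\lambda)=\{x:f(x)\le\lambda\}$. We set

$$N_C^\varepsilon(x)=\{x^*:\langle x^*,c-x\rangle\le0,\ \forall c\in B_\varepsilon(x)\cap C\}.$$

The following definitions are those of [4], specialised to our setting.

**DEFINITION 2.1:** A real $\lambda$ is a *local infimum value* if, for some open set $U$ and some $\delta>0$,

$$\lambda=\inf_{U\cap C}f=\inf_{B_\delta(U)\cap C}f.$$

These values form the set $\Lambda$. A sequence $(x_j)_j$ is *stationary* if $\operatorname{dist}(x_j,C)\to0$ and $\operatorname{dist}(0,\nabla f(x_j)+N_C^\varepsilon(x_j))\to0$ for some $\varepsilon>0$. It is *feasible* if it lies in $C$.

Let $\Sigma$ be the set of finite limits of $f$ along stationary sequences. The pair $(f,C)$ has a *constrained asymptotical well behaviour*, or is *well behaved*, if $\Sigma\subset\overline\Lambda$. It belongs to $\mathcal F_c$ if, for each compact segment $J$ disjoint from $\overline\Lambda$, there is $c>0$ such that

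$$f(x)-\lambda\ge c\operatorname{dist}(x,L(\lambda)\cap C)\quad\text{whenever }x\in C,\ \ \lambda,f(x)\in J,\ \ \lambda<f(x).\tag{1}$$

We need two auxiliary notions. A feasible sequence is *trapped at level* $\lambda$ if $f(x_j)\to\lambda$ and $\inf_{B_\delta(x_j)\cap C}f\to\lambda$ for some $\delta>0$. The *slope* at $x\in C$ is the upper limit of $(f(x)-f(x'))^+/\|x-x'\|$ as $x'\to x$ in $C$, and is zero at isolated points. Let $\Gamma$ be the set of finite limits of $f$ along feasible sequences whose slopes tend to zero. When $C=\mathbb R^n$ we have $\Gamma=\Sigma$, and we write $\Lambda(f)$ and $\Sigma(f)$.

**LEMMA 2.2.**

(i) *$\lambda\in\Lambda$ if and only if there are $\delta>0$ and a feasible sequence with $f(x_j)\to\lambda$ and $f\ge\lambda$ on every $B_\delta(x_j)\cap C$.*

(ii) *If some sequence is trapped at level $\lambda$, then so is one whose slopes tend to zero. In particular $\Lambda\subset\Gamma$.*

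(iii) *$(f,C)\in\mathcal F_c$ if and only if $\Gamma\subset\overline\Lambda$.*

(iv) *If $f$ is affine, then $\Sigma\subset\Gamma$.*

PROOF: (i) In one direction take a minimising sequence in $U\cap C$. In the other take $U=\bigcup_jB_{\delta/2}(x_j)$ and the radius $\delta/2$.

(ii) Choose $\epsilon_j\to0^+$ such that $x_j$ minimises $f$ on $\overline B_{\delta/2}(x_j)\cap C$ up to $\epsilon_j^2$. For large $j$, Ekeland's principle [9] gives $x_j'\in C$ with $\|x_j'-x_j\|\le\epsilon_j$, $f(x_j')\le f(x_j)$ and slope at most $\epsilon_j$.

(iii) This is a case of the characterisation of error bounds by Azé and Corvellec [5]; we recall the argument. If $J\cap\Gamma=\emptyset$, the slope is at least some $c>0$ on $C\cap f^{-1}(J)$. If (1) failed, Ekeland's principle applied to $\max(f,\lambda)$ on $C$ would give a point $x'$ with $\lambda<f(x')\le f(x)$ and slope less than $c$. Conversely, letting $\lambda\uparrow f(x)$ in (1) shows that the slope is at least $c$ whenever $f(x)$ is interior to $J$.

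(iv) Along a stationary sequence, $f\ge f(x_j)-o(1)$ on $B_\varepsilon(x_j)\cap C$. If $f(x_j)\to\lambda$, nearest points to $x_j$ in $C$ are therefore trapped at level $\lambda$, and (ii) applies. □

**PROPOSITION 2.3.** *Let $d\ge2$, let $f$ have degree at most $d$, and let $C$ be defined by finitely many equations and at most $n$ non-strict inequalities of degree at most $d$. Then $\Lambda$, and hence $\overline\Lambda$, has at most $d^{O(n^2)}$ connected components. If $C=\mathbb R^n$, then $\Sigma$ has at most $d^{O(n)}$ components.*

PROOF: We use the quantifier elimination theorem of Basu, Pollack and Roy [6]. Consider a prenex formula with one free variable, a bounded number of polynomials of degree at most $2d$, and a bounded number of quantifier blocks, of sizes $k_1,k_2,\dots$. It is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are $d^{O(k_1k_2\cdots)}$. The subset of $\mathbb R$ which it defines thus has $d^{O(k_1k_2\cdots)}$ components.

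By adding slack variables and summing squares, we write $C$ as the projection of the zero set of one polynomial of degree at most $2d$ in $2n$ variables. Lemma 2.2(i) then describes $\Lambda$ by a formula with prefix $\exists\delta\,\forall\epsilon\,\exists x\,\forall x'$ and blocks of sizes $1,1,2n,2n$. If $C=\mathbb R^n$, then $\Sigma$ is described with the prefix $\forall\epsilon\,\exists x$. □

To show that both large blocks are needed, we encode computations. Fix an even $D\ge2$. A *program* of degree $D$ and size $\sigma$ has inputs $(z_1,\dots,z_{k+l})=(\xi,\eta)\in\mathbb R^k\times\mathbb R^l$, with $k\ge2$ and $l\ge1$, and steps

$$z_i=p_i(z_1,\dots,z_{i-1}),\qquad k+l<i\le\sigma,$$

where the $p_i$ are polynomials of degree at most $D$. Its output is $p(\xi,\eta)=z_\sigma$. For $\gamma\ge0$ put

$$\mu(\xi)=\min_{\eta\in\mathbb S_l}p(\xi,\eta),\qquad\Xi_\gamma=\{\xi\in\mathbb S_k:\mu(\xi)\ge-\gamma\}.$$

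The function $\mu$ is continuous on $\mathbb R^k$. For $z\in\mathbb R^{\sigma+1}$ let

$$P(z)=\Big(1;\ z_1,\dots,z_k;\ \sum_{i=k+1}^{k+l}z_i^2-1;\ \big(z_i-p_i(z)\big)_{k+l<i\le\sigma};\ z_\sigma+z_{\sigma+1}^2\Big).$$

For $y=(y_0,\dots,y_{\sigma+2})$ and real $\theta,w$ let

$$E(\xi,\theta,y,w)=y_0^D\,P\Big(\frac{y_1}{y_0},\dots,\frac{y_{\sigma+1}}{y_0}\Big)-w\,(1;\xi;0;0,\dots,0;-\theta).$$

This is a polynomial map of degree at most $D$ with $\sigma-l+3$ components, the first being $y_0^D-w$. It satisfies

$$E(\xi,\theta,\tau y,\tau^Dw)=\tau^DE(\xi,\theta,y,w).\tag{2}$$

**LEMMA 2.4.** *There are $b>0$ and $\kappa\in\,]0,1/2]$ such that, with $\nu(y)=b\sum_iy_i^D$, the following hold.*

(i) *If $\|\xi\|\le2$, $|\theta|\le1$ and $\mu(\xi)\le-\theta$, there is $y$ with $y_0=1$, $\nu(y)=1$ and $E(\xi,\theta,y,1)=0$.*

(ii) *If $\bar\xi\in\Xi_0$, $0<\theta\le1$, $\|\xi-\bar\xi\|\le\kappa\theta$ and $\nu(y)\le2$, then $\|E(\xi,\theta,y,1)\|\ge\kappa\theta$.*

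PROOF: (i) Take $y_0=1$, let $y_1,\dots,y_\sigma$ be the values computed from $\xi$ and a minimising $\eta$, and put $y_{\sigma+1}=\sqrt{-\theta-\mu(\xi)}$. These numbers are uniformly bounded. So, if $b$ is small enough, the coordinate $y_{\sigma+2}$, which does not occur in $E$, can be chosen to give $\nu(y)=1$.

(ii) Put $\epsilon=\kappa\theta$ and suppose that $\|E\|<\epsilon$. The implied constants below depend only on the program and on $b$. Since $|y_0^D-1|<\epsilon\le1/2$, the point $z=(y_1,\dots,y_{\sigma+1})/y_0$ lies in a fixed bounded set, and

$$P(z)=(1;\bar\xi;0;0,\dots,0;-\theta)+O(\epsilon).$$

Hence $(z_1,\dots,z_{k+l})=(\bar\xi,\eta)+O(\epsilon)$ for some $\eta\in\mathbb S_l$. The $p_i$ are Lipschitz on bounded sets, so induction on $i$ gives $z_\sigma=p(\bar\xi,\eta)+O(\epsilon)$. Now $p(\bar\xi,\eta)\ge0$, whereas the last component gives $z_\sigma\le-\theta+O(\epsilon)$. Thus $\theta=O(\kappa\theta)$, which is false for $\kappa$ small enough. □

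Let $T_q$ be the Chebyshev polynomial of degree $q$. It maps $[-1,1]$ to itself, has $q$ distinct zeros there, and $T_q\circ T_{q'}=T_{qq'}$.

**LEMMA 2.5.** *For $r\ge2$ there is a program of degree $D$, with $k=r+1$, $l=r$ and $\sigma=4r+4$, such that $\mu\le0$ on $\mathbb R^k$, $\mu(\pm e_1)<-1$, and*

$$\{\xi_1:\xi\in\Xi_0\}=\{c/r:\ T_{D^{r^2}}(c)=0\}.$$

PROOF: Let $T=T_{D^r}$, and let the integer $K$ be a Lipschitz constant of $T$ on $[-1,1]$. Write $c_i=r\xi_i$ for $i\le r$, and $c_{r+1}=0$. The program computes $\alpha_i=\eta_i^2$ for $i\le r$, then $t=\sum\alpha_ic_i$ and $t'=\sum\alpha_ic_{i+1}$, then $T(t)$ by $r$ applications of $T_D$, and finally

$$p=4(1+K)^2\Big(1-\sum\alpha_i^2\Big)-\big(t'-T(t)\big)^2.$$

Taking $\eta=e_i$ gives $\mu(\xi)\le-(c_{i+1}-T(c_i))^2$. Hence $\mu\le0$ and $\mu(\pm e_1)\le-T(r)^2<-1$. Moreover, $\mu(\xi)\ge0$ forces $c_{i+1}=T(c_i)$ for all $i\le r$, so that $T_{D^{r^2}}(c_1)=0$.

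Conversely, a zero $c_1$ of $T_{D^{r^2}}$ determines numbers $c_i\in[-1,1]$ by this recurrence, and $\xi_{r+1}$ can be chosen to give $\xi\in\mathbb S_k$. For $\eta\in\mathbb S_l$, let $\alpha_i$ be the largest weight. Both $|t-c_i|$ and $|t'-c_{i+1}|$ are at most $2(1-\alpha_i)$, so

$$|t'-T(t)|\le2(1+K)(1-\alpha_i).$$

Since $1-\sum_h\alpha_h^2\ge1-\alpha_i\ge(1-\alpha_i)^2$, we obtain $p\ge0$. □

## 3. CONSTRAINED PROBLEMS

An affine function is weakly convex, so the following example satisfies every hypothesis of [4, Theorem 4.4(ii)].

**THEOREM 3.1.** *Let $D\ge2$ be even, $r\ge2$ and $n=6r+13$. There are an affine function $f$ and a set $C\subset\mathbb R^n$, defined by $4r+12$ equations of degree at most $D$ and three linear inequalities, such that $\min_Cf=0$ and:*

(i) *$(f,C)$ belongs to $\mathcal F_c$ and is well behaved;*

(ii) *$\Lambda$ has exactly $D^{r^2}+1$ elements;*

(iii) *each of them is the limit of $f$ along a feasible stationary sequence;*

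(iv) *every local minimiser of $f$ on $C$ is global.*

PROOF: We use the program of Lemma 2.5. The variables are $x=(R,\rho,\theta,s,\xi,y,w)$, with $s,\xi\in\mathbb R^{r+1}$ and $y\in\mathbb R^{4r+7}$. Let $f(x)=2+\xi_1-y_0$, and define $C$ by

$$\|\xi\|^2=1,\qquad s=R\xi,\qquad R\theta=1,\qquad\rho^2=R,\qquad\rho\ge1,$$

$$E(\xi,\theta,y,w)=0,\qquad\nu(y)=w,\qquad0\le y_0\le2+\xi_1.$$

On $C$ we have $f\ge0$, $0<\theta\le1$ and $w=y_0^D$, and $w=0$ implies $y=0$. We shall prove that

$$\Lambda=\Gamma=\{0\}\cup\{2+\xi_1:\xi\in\Xi_0\}.\tag{3}$$

By Lemmas 2.2 and 2.5, this gives (i) and (ii).

STEP 1. *Descent curves.* Let $x\in C$ satisfy $w>0$ or $\mu(\xi)\le-\theta$. There is $\hat y$ with

$$\hat y_0=1,\qquad\nu(\hat y)=1,\qquad E(\xi,\theta,\hat y,1)=0,\qquad y=y_0\hat y.$$

Indeed, take $\hat y=y/y_0$ if $w>0$, and use Lemma 2.4(i) otherwise. Replace $(y,w)$ by $(\tau\hat y,\tau^D)$, for $y_0\le\tau\le2+\xi_1$. By (2) this is a curve in $C$ starting at $x$. Its speed is bounded independently of $x$, and $f$ decreases along it at unit rate down to $0$. Thus, if $f(x)>0$, the slope at $x$ is bounded below by a positive constant. Starting from $\xi=e_1$, $R=1$, $y=0$ shows also that $\min_Cf=0$.

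STEP 2. *$\Gamma$ is contained in the right side of (3).* Let $(x_j)_j$ be feasible, with slopes tending to zero and $f(x_j)\to\lambda>0$. By Step 1, for large $j$ its $y$ and $w$ coordinates vanish, and its coordinates $\xi^j$, $R_j$ satisfy

$$\mu(\xi^j)>-1/R_j\ge-1.$$

We may assume that $\xi^j\to\bar\xi$. Then $\mu(\bar\xi)\ge-1$, so $|\bar\xi_1|<1$. Moving $\xi$ on the sphere, with $R$ fixed and $s=R\xi$, shows that the slope at $x_j$ is at least

$$\big(1-(\xi^j_1)^2\big)^{1/2}(1+R_j^2)^{-1/2}.$$

Hence $R_j\to\infty$, $\bar\xi\in\Xi_0$ and $\lambda=2+\bar\xi_1$. In particular the sequence cannot be constant, which proves (iv).

STEP 3. *The right side of (3) is contained in $\Lambda$.* Let $\bar\xi\in\Xi_0$. Since $|\bar\xi_1|<1$, moving along a great circle towards $e_1$ gives $c>0$ and, for large $j$, points $\xi^j\in\mathbb S_k$ with

$$\|\xi^j-\bar\xi\|\le\kappa/(4j),\qquad\xi^j_1\ge\bar\xi_1+c/j.$$

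Put $x_j=(j,\sqrt j,1/j,j\xi^j,\xi^j,0,0)\in C$ and $\delta=\min(c,\kappa)/4$. For $x\in B_\delta(x_j)\cap C$ we have $j/2\le R\le2j$ and

$$R\|\xi-\xi^j\|=\|s-R\xi^j\|\le\|s-j\xi^j\|+|R-j|\le2\delta.$$

It follows that $\xi_1\ge\bar\xi_1$ and $\|\xi-\bar\xi\|\le\kappa/R=\kappa\theta$. If $w$ were positive, $y/y_0$ would contradict Lemma 2.4(ii). So $y=0$ and $f(x)=2+\xi_1\ge2+\bar\xi_1$. As $f(x_j)\to2+\bar\xi_1$, this value lies in $\Lambda$. Since $0\in\Lambda\subset\Gamma$, (3) is proved.

STEP 4. *The sequence of Step 3 is stationary.* The affine function

$$h_j(x)=9\big(R-\langle\xi^j,s\rangle\big)+\big(R-2\sqrt j\,\rho+j\big)-\big(s_1-\xi^j_1R\big)$$

vanishes at $x_j$, and $\|\nabla h_j\|=O(\sqrt j)$. For $x\in B_\delta(x_j)\cap C$ put $u=\|\xi-\xi^j\|$ and $v=|\rho-\sqrt j|$. Then $|R-j|\le3\sqrt j\,v$, and

$$j\big(f(x)-f(x_j)\big)+h_j(x)=\tfrac92Ru^2+v^2-(R-j)(\xi_1-\xi^j_1)\ge\big(\tfrac32\sqrt j\,u-v\big)^2\ge0.$$

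Therefore $-\nabla f-\nabla h_j/j\in N_C^\delta(x_j)$, and $(x_j)_j$ is stationary. For the value $0$, take a constant sequence at a global minimiser. This proves (iii). □

REMARK 3.1.1. (i) Adding unused variables preserves these properties. With $D=2\lfloor d/2\rfloor$ and $r=\lfloor(n-13)/6\rfloor$ we obtain $d^{\Omega(n^2)}$ values for all $d\ge2$ and $n\ge25$, matching Proposition 2.3.

(ii) Degree two is the least possible. An affine function on a polyhedron has finitely many slopes, and its slope vanishes only at minimisers. So $\Lambda=\{m\}$ in that case.

## 4. UNCONSTRAINED PROBLEMS

Following [11], a polynomial $g$ has a *global Hölderian error bound at level* $\lambda$ if its sublevel set $L(\lambda)$ is nonempty and there are $c,\alpha,\beta>0$ with

$$c\operatorname{dist}(X,L(\lambda))\le\big((g(X)-\lambda)^+\big)^\alpha+\big((g(X)-\lambda)^+\big)^\beta\quad\text{for all }X.$$

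**THEOREM 4.1.** *Let $D\ge2$ be even, $r\ge2$ and $n=10r+25$.*

(i) *There is a sum of squares $g$ on $\mathbb R^n$, of degree at most $2D+2$, such that $\Lambda(g)$ is finite and has at least $D^{r^2}/2$ elements.*

(ii) *There is a sum of squares $g$ on $\mathbb R^n$, of degree at most $2D$, such that $\overline{\Lambda(g)}$ has at least $D^{r^2}/2$ connected components.*

*In both cases the set of levels at which $g$ has a global Hölderian error bound has more than $D^{r^2}/2$ components.*

REMARK 4.1.1. For $D=2$ the degrees are six and four. A polynomial of degree less than four which is bounded below is a convex quadratic, and then $\Lambda=\{m\}$. We do not know whether a quartic can have a *finite* set of $2^{\Omega(n^2)}$ local infimum values.

Unlike the example of Section 3, these polynomials are not well behaved. For large $r$ this is unavoidable: for a well behaved unconstrained problem, $\overline\Lambda=\Sigma$ has $d^{O(n)}$ components by Proposition 2.3.

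A direct penalisation of the constraints could create unwanted local infimum values. We avoid this by introducing variables $u$ which absorb all the residuals when $w=1$.

Fix any program and $\gamma\in[0,1]$. For $x=(R,s,\xi)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$ put

$$A(x)=\big(1,\ \xi_1,\ R\xi-s,\ R^2-\|s\|^2,\ \|\xi\|^2-1\big),\qquad a=\|A\|^2.$$

Let $\omega=2/(\kappa\gamma)$ if $\gamma>0$, and $\omega=R/2$ if $\gamma=0$. Set

$$F(x,y,w)=\omega E(\xi,0,y,w)+(0,\dots,0,2w/\kappa).$$

When $\omega\ne0$ this reads

$$F=\omega E(\xi,\theta,y,w),\qquad\theta=2/(\kappa\omega).\tag{4}$$

Finally put $H=(w,\,2(\nu(y)-w),\,F)$ and $G=(A,H)$. For $X=(x,y,w,u)$ define

$$g(X)=\|G(x,y,w)-wu\|^2+(1-w)^2\|u\|^2.$$

Its degree is at most $2D$ if $\gamma>0$, and at most $2D+2$ if $\gamma=0$. By (2),

$$H(x,\tau^{1/D}y,\tau w)=\tau H(x,y,w),\qquad\tau>0.\tag{5}$$

With $\Delta(w)=w^2+(1-w)^2$ and $\chi(w)=(1-w)^2/\Delta(w)$, completing the square gives

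$$g=\chi(w)\|G\|^2+\Delta(w)\,\|u-wG/\Delta(w)\|^2.\tag{6}$$

Let $V_\gamma=\{1+\xi_1^2:\xi\in\Xi_\gamma\}$, a compact subset of $[1,2]$.

**PROPOSITION 4.2.**

(i) *$\min g=0$ and $]1,2[\ \subset\Sigma(g)\subset\{0\}\cup[1,+\infty[$.*

(ii) *If $\lambda\in V_0\,\cap\,]1,2[$, there are $\delta>0$ and $(X_j)_j$ with $g(X_j)\to\lambda$ and $g>\lambda$ on each $B_\delta(X_j)$. In particular $\lambda\in\Lambda(g)$.*

(iii) *If a sequence is trapped for $g$ at a level $\lambda\in\,]1,5]$, then $\lambda\in V_\gamma$.*

(iv) *If $\gamma=0$ and a sequence is trapped for $g$ at a level $\lambda>5$, then $\lambda$ is a critical value of $g$.*

We first study the function $a$.

**LEMMA 4.3.** (i) *If $x_j=(R_j,s^j,\xi^j)$ is trapped for $a$ at a level $\lambda>1$, then $|R_j|\to\infty$ and, along a subsequence, $\xi^j\to\bar\xi\in\mathbb S_k$ with $\lambda=1+\bar\xi_1^2$.*

(ii) *Let $\bar\xi\in\mathbb S_k$, $|\bar\xi_1|<1$ and $\lambda=1+\bar\xi_1^2$. There are $\delta\in\,]0,1/8]$ and points $x_j$, with $R_j=j$ and $a(x_j)\to\lambda$, such that for large $j$ and all $x\in B_\delta(x_j)$,*

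$$a(x)>\lambda,\qquad\text{and}\qquad a(x)\le4\ \Longrightarrow\ R\|\xi-\bar\xi\|\le4.$$

PROOF: (i) If $(R_j)_j$ has a bounded subsequence, then so has $(x_j)_j$, and a cluster point $(R,s,\xi)$ is a local minimiser of $a$ with value $\lambda$. Multiplying $(R,s)$ by $\tau<1$ shows that $R\xi=s$ and $R^2=\|s\|^2$. If $R\ne0$, then $\|\xi\|=1$, and $\partial a/\partial\xi_1=0$ gives $\xi_1=0$. If $R=0$, then $\xi$ locally minimises $\xi_1^2+(\|\xi\|^2-1)^2$. This is a convex function of $(\xi_1^2,\dots,\xi_k^2)$ on the nonnegative orthant, with minimum $0$. In both cases $\lambda=1$, a contradiction.

So $|R_j|\to\infty$. Since $A(x_j)$ is bounded, $|R_j|-\|s^j\|\to0$ and $\xi^j-s^j/R_j\to0$. We may thus assume that $\xi^j\to\bar\xi\in\mathbb S_k$, and clearly $\lambda\ge1+\bar\xi_1^2$. Let $R_j'=\operatorname{sgn}(R_j)\|s^j\|$ and $x_j'=(R_j',s^j,s^j/R_j')$. Then $x_j'-x_j\to0$ and $a(x_j')\to1+\bar\xi_1^2$. As $(x_j)_j$ is trapped, the reverse inequality follows.

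(ii) Choose $c\in\,]0,1]$ and $\xi^j\in\mathbb S_k$ with $\|\xi^j-\bar\xi\|\le1/j$ and $|\xi^j_1|\ge|\bar\xi_1|+c/j$ for large $j$. Put $x_j=(j,j\xi^j,\xi^j)$ and $\delta=c/8$. On $B_\delta(x_j)$ we have $j/2\le R\le2j$ and $\|s-R\xi^j\|\le2\delta$. Hence, for large $j$,

$$|s_1|\ge R|\bar\xi_1|+c/4>|\bar\xi_1|\sqrt{1+R^2}.$$

It follows that

$$a(x)-1\ge\xi_1^2+(R\xi_1-s_1)^2\ge\frac{s_1^2}{1+R^2}>\bar\xi_1^2.$$

If $a(x)\le4$, then $\|R\xi-s\|\le\sqrt3$, so $R\|\xi-\bar\xi\|\le\sqrt3+2\delta+2\le4$. □

PROOF OF PROPOSITION 4.2: The function $g$ vanishes when $w=1$ and $u=G$. Moreover,

$$g(x,0,0,0)=a(x),\qquad\nabla g(x,0,0,0)=(\nabla a(x),0,0,0).$$

By Lemmas 4.3(ii) and 2.2, $]1,2[\ \subset\Lambda(a)\subset\Sigma(a)\subset\Sigma(g)$.

We next prove (ii). Write $\lambda=1+\bar\xi_1^2$ with $\bar\xi\in\Xi_0$, take $x_j$ and $\delta$ from Lemma 4.3(ii), and put $X_j=(x_j,0,0,0)$. Let $X\in B_\delta(X_j)$ with $j$ large. Since $|w|<1/8$, we have $\chi(w)\ge1/2$. So $g(X)>2>\lambda$ if $a(x)>4$.

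If $a(x)\le4$, the number $\theta$ in (4) satisfies $0<\theta\le1$ and $\|\xi-\bar\xi\|\le4/R\le\kappa\theta$. By Lemma 2.4(ii), every $y'$ satisfies $\nu(y')>2$ or $\|F(x,y',1)\|\ge2$. In either case $\|H(x,y',1)\|^2\ge5$. By (5), $\|H(x,y,w)\|^2\ge5w^2$ when $w>0$. The same holds when $w\le0$, because $\nu\ge0$. Since $1/\chi(w)=1+w^2/(1-w)^2$ and $5(1-w)^2\ge\lambda$, we conclude that

$$g(X)>\chi(w)(\lambda+5w^2)\ge\lambda.$$

For the remaining assertions, let $X_j=(x_j,y^j,w_j,u^j)$ be stationary, with $g(X_j)\to\lambda>0$. By Lemma 2.2(ii), in (iii) and (iv) we may take a sequence which is both stationary and trapped. Since $g\ge\chi(w)w^2$, we may assume that $w_j\to\bar w\in\mathbb R$.

CLAIM. $\bar w\ne1$.

Suppose that $\bar w=1$, and omit the index $j$. The vectors $v=G-wu$ and $(1-w)u$ are bounded. Hence $(1-w)G$ and $(1-w)\nu(y)$ are bounded, and $(1-w)y\to0$. From

$$\tfrac12\nabla_ug=-wv+(1-w)^2u\to0$$

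we get $v\to0$, and so $(1-w)^2\|u\|^2\to\lambda$. Differentiate $g$ in the direction $(1-w)(0,y/D,w,0)$, which tends to zero. By (5) the derivative is

$$2\big\langle v,\,(1-w)\big((0,H)-wu\big)\big\rangle-2w(1-w)^2\|u\|^2.$$

It tends to $-2\lambda$, which contradicts stationarity and proves the claim.

By (6), the values of $G$, and hence $y^j$ and $u^j$, are now bounded. Assume that $G\to(\bar A,\bar H)$ and $u^j\to\bar u$, and put $\alpha=\|\bar A\|^2\ge1$. By (5), the functions $g(x_j,\tau^{1/D}y^j,\tau w_j,u)$ are polynomials in $(\tau,u)$ whose coefficients converge to those of

$$\psi(\tau,u)=\|(\bar A,\tau\bar H)-\tau\bar wu\|^2+(1-\tau\bar w)^2\|u\|^2.$$

As $y^j$ and $w_j$ are bounded, $(1,\bar u)$ is a critical point of $\psi$ with value $\lambda$, and it is a local minimiser if $(X_j)_j$ is trapped. We minimise in $u$ as in (6). This shows that $\bar u=\bar w(\bar A,\bar H)/\Delta(\bar w)$, and that $\tau=1$ is a critical point, respectively a local minimiser, of

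$$\tau\mapsto\chi(\tau\bar w)\big(\alpha+\tau^2\|\bar H\|^2\big).\tag{7}$$

When $\bar w\ne0$, put $\beta=\|\bar H\|^2/\bar w^2\ge1$ and $\varphi(w)=\chi(w)(\alpha+\beta w^2)$. Differentiating $\varphi/\chi$ gives

$$\varphi'(w)=2w\chi(w)\Big(\beta-\frac{\varphi(w)}{(1-w)^3}\Big).$$

Since $\varphi(\bar w)=\lambda$ and $\varphi'(\bar w)=0$, we get $\lambda=\beta(1-\bar w)^3$, and so $\bar w<1$. Three cases remain.

CASE A. $0<\bar w<1$.

Here $\alpha=\lambda/\chi(\bar w)-\beta\bar w^2=\lambda\big(1-\bar w^3/(1-\bar w)^3\big)$, so $\lambda>1$. Also

$$\varphi''(\bar w)=-6\lambda\bar w\chi(\bar w)(1-\bar w)^{-4}<0,$$

so the sequence is not trapped.

CASE B. $\bar w<0$.

Since $\nu\ge0$, we have $\beta\ge5$ and $\lambda>5$. If $\gamma=0$, the first component $R(y_0^D-w)/2$ of $F$ is bounded along the sequence, so $(R_j)_j$ is bounded. As $A(x_j)$ is bounded, so is $(X_j)_j$. Thus $\lambda$ is a critical value.

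CASE C. $\bar w=0$.

By (7), $\bar H=0$. So $y^j\to0$, $u^j\to0$ and $\lambda=\alpha\ge1$. Suppose that $(X_j)_j$ is trapped and $\lambda>1$. Then $(x_j)_j$ is trapped for $a$. Lemma 4.3(i) gives $|R_j|\to\infty$ and, along a subsequence, $\xi^j\to\bar\xi\in\mathbb S_k$ with $\lambda=1+\bar\xi_1^2$. The numbers $\theta_j$ of (4) equal $\gamma$ if $\gamma>0$, and tend to $0$ if $\gamma=0$.

Assume that $\mu(\bar\xi)<-\gamma$. For large $j$, Lemma 2.4(i) provides bounded $\hat y^j$ with $H(x_j,\hat y^j,1)=(1,0,0)$. Fix a small $w>0$, and consider the points

$$\big(x_j,\ w^{1/D}\hat y^j,\ w,\ wG/\Delta(w)\big),\qquad\text{where }G=(A(x_j),w,0,0).$$

Their distance from $X_j$ is $O(w^{1/D})+o(1)$, while their values tend to $\chi(w)(\lambda+w^2)<\lambda$. This is impossible for a trapped sequence. Hence $\bar\xi\in\Xi_\gamma$ and $\lambda\in V_\gamma\subset[1,2]$.

In all three cases $\lambda\ge1$, which completes (i). The three cases also give (iii) and (iv). □

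PROOF OF THEOREM 4.1: Take the program of Lemma 2.5. The variables $x,y,w,u$ have dimensions $2r+3$, $4r+7$, $1$ and $4r+14$, whose sum is $10r+25$. The zeros of $T_{D^{r^2}}$ are nonzero and symmetric, so $V_0$ consists of $D^{r^2}/2$ points of $]1,2[$.

For (i) take $\gamma=0$. By Proposition 4.2, $\Lambda(g)$ contains $V_0$, and each of its other elements is $0$, $1$ or a critical value. A polynomial has finitely many critical values, so $\Lambda(g)$ is finite.

For (ii), let $Z$ consist of one point from each component of $]1,2[\,\setminus V_0$. The compact sets $V_\gamma$ decrease to $V_0$ as $\gamma\downarrow0$, so we can fix $\gamma>0$ with $V_\gamma\cap Z=\emptyset$. Then $\overline{\Lambda(g)}$ contains $V_0$ and avoids $Z$, which proves (ii).

For both choices of $\gamma$, the error bound fails at each level of $V_0$, by Proposition 4.2(ii). It remains to prove that it holds at each $\lambda\in Z$. By a theorem of Hà [10] (see [11, Theorem 2.1]), it can fail only if there is a sequence outside $L(\lambda)$ of one of two types:

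- $g(X_j)\to\lambda$ and $\operatorname{dist}(X_j,L(\lambda))\ge\delta>0$;
- $g(X_j)$ is bounded and $\operatorname{dist}(X_j,L(\lambda))\to\infty$.

The first type is excluded because $\lambda\notin\Lambda(g)$. For the second, let $g(X_j)$ be bounded, assume that $w_j\to\bar w$, and omit the index. We find zeros of $g$ at bounded distance from $X$.

If $\bar w=1$, then $G-wu$, $(1-w)u$, $(1-w)G$ and $(1-w)y$ are bounded, as in the Claim. So the zero $(x,w^{-1/D}y,1,(A,H/w))$ is suitable.

If $\bar w\ne1$, then $A$, $\xi$, $y$ and $u$ are bounded. Since $\mu\le0$ everywhere, the construction in Lemma 2.4(i), with last coordinate $0$, gives bounded $y'$ with $E(\xi,0,y',1)=0$. Then $G'=G(x,y',1)$ is bounded, and the zero $(x,y',1,G')$ is suitable. □

## 5. RECOGNISING WELL BEHAVIOUR

The condition $\mathcal F_c$ refers to $\Lambda$, and one may ask for an equivalent condition which is easier to test. The next theorem shows that, unless the polynomial hierarchy collapses, no such condition can be tested in NP, in coNP, or even in $\Sigma_3^p$.

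**THEOREM 5.1.** *The following problems are $\Pi_3^p$-hard under polynomial time reductions, the data being rational and written in binary:*

(i) *to decide whether $(f,\mathbb R^n)$ is well behaved, where $f$ is a sum of squares of degree four;*

(ii) *to decide whether $(f,C)\in\mathcal F_c$, where $f$ is linear and bounded below on $C$, and $C$ is defined by one inequality of degree four.*

**LEMMA 5.2.** *The polynomial $q(t)=(1-t_1)^2+t_1^2t_2^2+t_3^2+(t_2t_3-t_4)^2$ satisfies $\Lambda(q)=\Sigma(q)=\{0\}\cup[1,+\infty[$.*

PROOF: The only critical point is $(1,0,0,0)$, with value $0$. Consider a stationary sequence with convergent values. If $t_2$ is bounded along a subsequence, that subsequence is bounded and the limit is $0$. Otherwise $t_1\to0$ and the limit is at least $1$.

Conversely, the minimum of $q$ in $(t_1,t_3)$ is $(t_2^2+t_4^2)/(1+t_2^2)$. For $\lambda\ge1$, this tends to $\lambda$ along $(t_2,t_4)=(j,\ j\sqrt{\lambda-1}+\sqrt j)$. For large $j$ it is at least $\lambda$ within distance $1$ of these points, because there $t_4\ge\sqrt\lambda+t_2\sqrt{\lambda-1}$. So $\lambda\in\Lambda(q)$. □

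PROOF OF THEOREM 5.1: It is $\Pi_3^p$-complete [15] to decide a sentence $\forall v^1\,\exists v^2\,\forall v^3\ \phi(v)$, where $\phi$ is a Boolean formula and $v^1,v^2,v^3\in\{-1,1\}^r$.

Write $\phi$ with negations and conjunctions. Replace each variable $v_i$ by $(1+v_i)/2$, negation by $z\mapsto1-z$, and conjunction by multiplication. This gives a polynomial $\Phi$ equal to the truth value, $0$ or $1$, at sign vectors. The numbers

$$t(v^1)=\tfrac14+\tfrac14\sum_{i=1}^r2^{-i}v^1_i$$

are the midpoints of the subdivision of $[0,1/2]$ into segments of length $h=2^{-r-1}$. Put

$$\Psi(\tau,v)=\Phi(v)-\tfrac12-h^{-2}\big(\tau-t(v^1)\big)^2.$$

For sign vectors we have the following alternative.

- If the sentence is true, then for each $\tau\in[0,1/2]$ there are $v^1,v^2$ such that $\Psi\ge1/4$ for all $v^3$. It suffices to take $t(v^1)$ nearest to $\tau$.
- If it fails at $v^1=v^*$, put $\tau^*=t(v^*)\in\,]0,1/2[$. For all $v^1,v^2$ there is $v^3$ with $\Psi(\tau^*,v)\le-1/2$, since $v^1\ne v^*$ implies $|\tau^*-t(v^1)|\ge h$.

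Take $k=2r+2$ and $l=r+1$, and substitute

$$(v^1,v^2)=2r(\xi_2,\dots,\xi_{2r+1}),\qquad v^3=r(\eta_1,\dots,\eta_r).$$

All sign vectors, together with any value $\xi_1^2\in[0,1/2]$, arise from points of the unit spheres. Let $K$ be a Lipschitz constant of $\Psi$ on $[0,1]\times[-2r,2r]^{3r}$, let $\pi(z)=\sum_i(z_i^2-1)^2$, and set

$$p(\xi,\eta)=\Psi(\xi_1^2,v)+K^2\pi(v^3)-K^2\pi(v^1,v^2).$$

Every vector $z$ is within $\sqrt{\pi(z)}$ of a sign vector, and $K\sqrt{\pi(z)}\le K^2\pi(z)+1/4$. In the true case, rounding $v^3$ therefore gives $[1,3/2]\subset V_0$. In the false case, rounding $(v^1,v^2)$ gives $\mu(\xi)\le-1/4$ whenever $\xi\in\mathbb S_k$ and $\xi_1^2=\tau^*$. So $1+\tau^*\notin V_{1/8}$.

The polynomial $p$ is computed by a program of degree two and polynomial size. Since $\phi$ is a formula, all intermediate results have polynomial degree and coefficients of polynomial bit length. So $K$ and $1/b$ may be taken to be explicit powers of two of polynomial bit length. In the proof of Lemma 2.4(ii), each of the at most $\sigma$ steps multiplies the error by a factor of polynomial bit length, so the same holds for $1/\kappa$. Thus the quartic $g$ of Section 4, with $\gamma=1/8$, is constructed in polynomial time.

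Let $\tilde g=g+\frac32q$, the two terms depending on separate variables. Both terms are nonnegative, so

$$\Sigma(\tilde g)=\Sigma(g)+\tfrac32\Sigma(q),\qquad\Lambda(\tilde g)\supset\Lambda(g)+\tfrac32\Lambda(q).$$

If the sentence is true, Proposition 4.2 and Lemma 5.2 give

$$\Sigma(\tilde g)\subset\{0\}\cup[1,+\infty[\ \subset\overline{\Lambda(\tilde g)},$$

and $\tilde g$ is well behaved.

Suppose that the sentence is false, and let $\lambda\in\Lambda(\tilde g)\,\cap\,]1,3/2[$. After passing to a subsequence, a sequence trapped at level $\lambda$ splits into trapped sequences for $g$ and for $\frac32q$. The level of the second lies in $\frac32\Sigma(q)$ and is less than $3/2$, so it is zero. Hence $\lambda\in V_{1/8}$, by Proposition 4.2(iii). Since $V_{1/8}$ is compact, $1+\tau^*\notin\overline{\Lambda(\tilde g)}$. But $1+\tau^*\in\Sigma(\tilde g)$ by Proposition 4.2(i), so $\tilde g$ is not well behaved. This proves (i).

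For (ii), take $C=\{(X,z):\tilde g(X)\le z\}$ and $f(X,z)=z$. The slope is $1$ in the interior of $C$, and $\|\nabla\tilde g\|/\sqrt{1+\|\nabla\tilde g\|^2}$ on its boundary. So $\Gamma=\Sigma(\tilde g)$.

By Lemma 2.2(i), $\Lambda(\tilde g)\subset\Lambda$. Conversely, let $(X_j,z_j)$ and $\delta$ be given by that lemma for $\lambda\in\Lambda$. For large $j$ we have $\tilde g\ge\lambda$ on $B_{\delta/2}(X_j)$, since otherwise $B_\delta(X_j,z_j)\cap C$ would contain a point with $z<\lambda$. In particular $\lambda\le\tilde g(X_j)\le z_j\to\lambda$, so $\lambda\in\Lambda(\tilde g)$. By Lemma 2.2(iii), $(f,C)\in\mathcal F_c$ if and only if $\tilde g$ is well behaved. □

## REFERENCES

[1] A.A. Ahmadi and J. Zhang, 'Complexity aspects of local minima and related notions', arXiv:2008.06148.

[2] A. Auslender, R. Cominetti and J.-P. Crouzeix, 'Convex functions with unbounded level sets and applications to duality theory', *SIAM J. Optim.* **3** (1993), 669–687.

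[3] A. Auslender and J.-P. Crouzeix, 'Well behaved asymptotical convex functions', *Ann. Inst. H. Poincaré Anal. Non Linéaire* **6** (1989), 101–121.

[4] D. Aussel and C.C. Chou, 'Asymptotical well behaviour for constrained minimisation problems', *Bull. Austral. Math. Soc.* (2002).

[5] D. Azé and J.-N. Corvellec, 'Characterizations of error bounds for lower semicontinuous functions on metric spaces', *ESAIM Control Optim. Calc. Var.* **10** (2004), 409–425.

[6] S. Basu, R. Pollack and M.-F. Roy, 'On the combinatorial and algebraic complexity of quantifier elimination', *J. ACM* **43** (1996), 1002–1045.

[7] C.C. Chou, K.F. Ng and J.-S. Pang, 'Minimizing and stationary sequences of constrained optimization problems', *SIAM J. Control Optim.* **36** (1998), 1908–1936.

[8] J.H. Davenport and J. Heintz, 'Real quantifier elimination is doubly exponential', *J. Symbolic Comput.* **5** (1988), 29–35.

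[9] I. Ekeland, 'On the variational principle', *J. Math. Anal. Appl.* **47** (1974), 324–353.

[10] H.V. Hà, 'Global Hölderian error bound for nondegenerate polynomials', *SIAM J. Optim.* **23** (2013), 917–933.

[11] H.V. Hà and P.D. Hoàng, 'Fedoryuk values and stability of global Hölderian error bounds for polynomial functions', arXiv:1902.05972.

[12] Z. Jelonek and K. Kurdyka, 'Quantitative generalized Bertini–Sard theorem for smooth affine varieties', *Discrete Comput. Geom.* **34** (2005), 659–678.

[13] K. Kurdyka, P. Orro and S. Simon, 'Semialgebraic Sard theorem for generalized critical values', *J. Differential Geom.* **56** (2000), 67–92.

[14] K.G. Murty and S.N. Kabadi, 'Some NP-complete problems in quadratic and nonlinear programming', *Math. Programming* **39** (1987), 117–129.

[15] L.J. Stockmeyer, 'The polynomial-time hierarchy', *Theoret. Comput. Sci.* **3** (1976), 1–22.
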